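\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[algo2e,noend]{algorithm2e}

\newcommand{\NFSs}{NFS$^{*}$}
\newcommand{\supp}{\operatorname{supp}}

\title{Optimally Competitive Search for Minimal Proofs in Modal Logic K}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Minimal Proof Search (MPS) solves the model checking problem for Multi-agent
Modal Logic K and returns a proof or a disproof of minimal cost. It was also
claimed to be optimal: up to tie-breaking, no comparable algorithm explores
less. We show that this claim fails by an exponential margin, and we determine
the guarantee that can be achieved in its place.

We present Narrow Frontier Search (NFS), a polynomial time algorithm that finds
a minimal (dis)proof for the same recursive monotone cost functions and handles
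transpositions. The width $w$ of a true (resp.\ false) instance is the largest
number of open nodes in a partial proof (resp.\ disproof) whose cost is at most
the optimum. Up to tie-breaking, NFS expands at most $w$ times as many nodes as
any correct algorithm that does not reason about the formula. A variant without
the polynomial time bound asks, again up to tie-breaking, at most $w$ times as
many queries as any correct on-the-fly algorithm. For every $w$ and each of
three standard cost functions, no zero-error randomized on-the-fly algorithm
achieves a smaller factor, even on trees without ties.

The variant also applies when the cost is the size of a (dis)proof with shared
parts counted once, in Modal Logic K or in the $\mu$-calculus. The factor is
then at most the minimal size.
\end{abstract}

\section{Introduction}

A model checker is more useful when it justifies its verdict, and a small
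justification is easier to store, to verify and to understand. For Multi-agent
Modal Logic K (MMLK), which describes bounded objectives in perfect information
games, the justification is a tree called a proof or a disproof. The model is
typically too large to be built in advance, so one wants to find a minimal
(dis)proof while looking at as little of the model as possible.

Saffidine introduced Minimal Proof Search (MPS) for this
task~\cite{Saffidine}. MPS returns a minimal (dis)proof for every cost function
defined recursively by monotone aggregators. The final theorem
of~\cite{Saffidine}, supported there by a high-level argument, is an analogue
of the optimality of A*~\cite{DechterPearl}. It concerns \emph{purely
exploratory} algorithms, which use neither transpositions, nor reasoning on the
formula, nor domain knowledge. It states that if such an algorithm always finds
a minimal (dis)proof, then its search tree contains the one that MPS builds
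under a suitable tie-breaking. Transpositions and richer logics were left open.

That theorem does not hold. We give instances on which MPS needs $2^\ell$
expansions under every tie-breaking, whereas a purely exploratory algorithm
needs $O(\ell)$ (Prop.~\ref{prop:mps}). The correctness of MPS and the
minimality of its output are not affected. The analogy with A* breaks down
because a partial path has one open end, while a partial proof may have many,
and expanding a single one of them can be enough to discard it.

In this article, we show that the number of these open ends is exactly the
factor that has to be paid. Let the \emph{width} $w$ of an instance be their
largest number in a partial (dis)proof that argues for the right verdict and
costs at most the optimum. We propose Narrow Frontier Search (NFS) and prove the
following for finite models that are explored from their initial state.
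\begin{itemize}
\item For every cost function allowed in~\cite{Saffidine}, NFS expands at most
  $w$ times as many nodes as any correct algorithm that does not reason on the
  formula. Both may use transpositions, and NFS runs in polynomial time
  (Theorems~\ref{thm:correct} and~\ref{thm:upper}).
\item A variant \NFSs{}, which is not time efficient, has the same factor $w$ in
  queries to the model against \emph{all} correct algorithms. If the cost is
  instead the size of a (dis)proof with shared parts counted once, the factor is
  at most the minimal size. The latter bound extends to the $\mu$-calculus
  (Theorem~\ref{thm:all}).
\item For every $w$, and whether the cost is the depth, the number of atoms or
  the size, no zero-error randomized algorithm has a factor below $w$
  (Theorem~\ref{thm:lower}).
\end{itemize}
As with A* and MPS, the upper bounds need a convention about ties. We prove them
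under the convention of~\cite{Saffidine}, where ties are broken favourably. We
also prove versions that need no lucky choice, in which the instance has no
ties, or the competitor must return the leftmost minimal (dis)proof, or it must
return all the minimal ones. The lower bound holds in each of these versions.

The closest algorithms are AO*~\cite{MartelliMontanari,Pearl} and Proof Number
Search~\cite{Allis}. AO* expands some open leaf of a cheapest partial solution,
and the idea of expanding all of them goes back to Chang and
Slagle~\cite{ChangSlagle}. Algorithms based on proof numbers, MPS included,
expand the leaf common to a cheapest partial proof and a cheapest partial
disproof; see Gao~\cite{GaoAO}. NFS computes the same two trees, and expands all
the open leaves of the one that has fewer.

Our analysis borrows from query complexity. That a proof and a disproof must
meet is the basis of the classical bound on decision tree depth in terms of
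certificates~\cite{BlumImpagliazzo}. Charikar et al.\ obtain optimal competitive
ratios for evaluating a known And/Or tree~\cite{Charikar}, where the certificate
found need not be minimal. Querying sets that meet every certificate is the
witness set method of Bruce et al.~\cite{Bruce}. The nearest bound of this kind
is due to Erlebach, Hoffmann and Kammer, who find a cheapest member of a given
family of sets of size at most $d$, with uncertain additive weights, in
$d\cdot\mathrm{OPT}+d$ queries~\cite{Erlebach}. In our setting the candidates
are discovered during the search, their costs need not be additive, and we do
not know whether a proof or a disproof is sought. We show that none of this adds
to the factor $w$, and that randomization takes nothing off it.

Section~\ref{sec:definitions} sets up search graphs and partial (dis)proofs.
Section~\ref{sec:nfs} recalls the cost functions and presents NFS.
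Section~\ref{sec:properties} proves correctness, the upper bounds and the lower
bounds. We end with a discussion of the limits of these results.

\section{Definitions}
\label{sec:definitions}

The models, formulas and (dis)proofs are those of~\cite{Saffidine}. We add
transpositions and an explicit notion of partial (dis)proof.

\subsection{Game Automata and Multi-agent Modal Logic K}

A \emph{Game Automaton} (GA) $G=(P,\Sigma,Q,\pi,\delta)$ has atoms $P$, agents
$\Sigma$ and states $Q$. Each state $q$ has a set of labels $\pi(q)\subseteq P$
and, for each agent $a$, a list $\delta(q,a)$ of distinct successors. We take
$P$, $\Sigma$ and $Q$ to be finite, and states are named in a fixed infinite
set. An MMLK formula only depends on a finite part of a finitely branching GA,
so finiteness loses nothing for these.

Formulas are given by
$\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \Box_a\phi$, with the usual
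semantics. We write $\phi_1\vee\phi_2$ for $\neg(\neg\phi_1\wedge\neg\phi_2)$
and $\Diamond_a\phi$ for $\neg\Box_a\neg\phi$. An exponent on a modality denotes
repetition. An \emph{instance} $(G,q_0,\phi)$ asks whether $q_0\models\phi$.

\subsection{The Search Graph}

A \emph{node} is a pair $(q,\psi)$ of a state and an occurrence of a subformula
of $\phi$. An atomic node $(q,p)$ has no child. The child of $(q,\neg\psi)$ is
$(q,\psi)$. The children of $(q,\psi_1\wedge\psi_2)$ are $(q,\psi_1)$ and
$(q,\psi_2)$, and those of $(q,\Box_a\psi)$ are the $(q',\psi)$ with $q'$ in
$\delta(q,a)$, in this order. The \emph{search graph} consists of the set $V$ of
nodes reachable from the root $r=(q_0,\phi)$. It is acyclic.

\emph{Expanding} a node reveals its children or, if it is atomic, its truth
value. Only the root and the children of expanded nodes can be expanded.
Transpositions are merged in the search graph. To ignore them, as MPS does, it
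suffices to unravel $G$ into a tree.

\subsection{Partial Proofs and Disproofs}

We treat proofs and disproofs together by means of a \emph{sign}
$s\in\{+,-\}$.

\begin{definition}
An \emph{$s$-tree} at a node $n$ is either the single leaf $n$, marked
\emph{open}, or a tree whose root $n$ is marked \emph{closed} and satisfies the
following.
\begin{itemize}
\item If $n=(q,p)$, there is no subtree, and $p\in\pi(q)$ if and only if $s=+$.
\item If $n$ is a negation, it carries a $(-s)$-tree at its child.
\item If $n$ is a conjunction or a box and $s=+$, it carries a $+$-tree at each
  child.
\item If $n$ is a conjunction or a box and $s=-$, it carries a $-$-tree at
  exactly one child. We then call $n$ a \emph{choice node}.
\end{itemize}
The \emph{frontier} $F(T)\subseteq V$ is the set of nodes that occur as open
leaves of $T$. The tree $T$ is \emph{complete} if $F(T)=\emptyset$.
\end{definition}

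Complete $+$-trees are \emph{proofs} and complete $-$-trees are
\emph{disproofs}. By induction, $(q,\psi)$ has a proof exactly when
$q\models\psi$, and a disproof exactly when $q\not\models\psi$. We write
$\sigma$ for the sign of the complete trees at $r$. A tree is at $r$ unless
another node is specified. Within one tree, all occurrences of a node $(q,\psi)$
have the same sign, which is determined by the number of negations above $\psi$.

A \emph{truncation} of $T$ is obtained by replacing some subtrees, possibly
none, by open leaves. A tree \emph{fits} a set $E$ of nodes if its closed nodes
are in $E$ and its open leaves are not. If $F(T)\cap E=\emptyset$, cutting each
branch of $T$ at its first node outside $E$ gives a truncation $T|E$ that
fits~$E$.

\section{Narrow Frontier Search}
\label{sec:nfs}

\subsection{Cost Functions}

A \emph{recursive cost function}~\cite{Saffidine} consists of a finite cost
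$k(p)\ge0$ for each atom, an aggregator $A_\wedge$, and an aggregator $A_a$ for
each agent. An aggregator maps finite multisets of $[0,\infty]$ to
$[0,\infty]$. Its value does not decrease when an element is added or increased,
and it is infinite exactly when some element is. We write $A_n$ for the
aggregator of a conjunction or box node $n$.

\begin{example}
\label{ex:costs}
The following three cost functions come from the three examples
of~\cite{Saffidine}. We set $\max\emptyset=0$.
\begin{itemize}
\item \emph{Depth cost}: $k=0$, $A_\wedge(X)=\max X$ and $A_a(X)=1+\max X$.
\item \emph{Atom cost}: $k=1$ and $A_\wedge(X)=A_a(X)=\sum X$.
\item \emph{Size cost}: $k=1$, $A_\wedge(X)=\sum X$ and $A_a(X)=1+\sum X$.
\end{itemize}
\end{example}

\begin{table}
\centering
\caption{The heuristics $h^+$ and $h^-$, called $I$ and $J$
in~\cite{Saffidine}.}
\label{tab:heuristics}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
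\toprule
Formula & $h^+$ & $h^-$\\
\midrule
$p$ & $k(p)$ & $k(p)$\\
$\neg\psi$ & $h^-(\psi)$ & $h^+(\psi)$\\
$\psi_1\wedge\psi_2$ & $A_\wedge(\{h^+(\psi_1),h^+(\psi_2)\})$
  & $\min_i A_\wedge(\{h^-(\psi_i)\})$\\
$\Box_a\psi$ & $A_a(\emptyset)$ & $A_a(\{h^-(\psi)\})$\\
\bottomrule
\end{tabular}
\end{table}

The cost $K(T)$ of a tree is defined bottom-up. An open leaf $(q,\psi)$ of sign
$s$ costs $h^s(\psi)$, as given in Table~\ref{tab:heuristics}. A closed atomic
node $(q,p)$ costs $k(p)$. A closed negation costs as much as its subtree, and
any other closed node $n$ applies $A_n$ to the costs of its subtrees. We write
$K^*$ for the least cost of a complete tree at $r$, and we call the complete
trees of that cost \emph{minimal}.

\begin{lemma}
\label{lem:truncation}
A truncation of $T$ costs at most $K(T)$.
\end{lemma}
\begin{proof}
As aggregators are monotone, it suffices to show that every $s$-tree at
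$(q,\psi)$ costs at least $h^s(\psi)$. We use induction on $\psi$. Equality
holds for open leaves and atoms. For a closed box of sign $+$, we have
$A_a(X)\ge A_a(\emptyset)$. In the other cases, replacing the cost of each
subtree by its heuristic value does not increase the cost, and yields the entry
of Table~\ref{tab:heuristics} or one of the terms of its minimum.\qed
\end{proof}

\begin{definition}
The \emph{width} of an instance is
\[
w=\max\{\,|F(T)| : T \text{ is a $\sigma$-tree and } K(T)\le K^*\,\}.
\]
The instance is \emph{tie-free} if all $\sigma$-trees of cost $K^*$ are
truncations of one minimal (dis)proof.
\end{definition}

The tree reduced to an open root shows that $w\ge1$. Trees of sign $-\sigma$
play no part in the definition and may have much larger frontiers. For the size
cost, each open leaf costs at least $1$, so $w\le K^*$.

\subsection{Best First Search in Rounds}

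For a set $E$ of nodes, let $m^s_E(n)$ be the least cost of an $s$-tree at $n$
that fits $E$, or $\infty$ if there is none. If $n=(q,\psi)$ is not in $E$, then
$m^s_E(n)=h^s(\psi)$. If $n\in E$, monotonicity gives the recurrences of
Table~\ref{tab:effort}. Thus $m^+_E$ and $m^-_E$ are the effort numbers MPN and
MDN of MPS when $E$ is the set of expanded nodes. We drop the sign when it is
the sign of $n$ in the tree under discussion.

\begin{table}
\centering
\caption{Effort numbers of a node $n\in E$, where $c$ ranges over the children
of $n$ and $\min\emptyset=\infty$.}
\label{tab:effort}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Node & $m^+_E(n)$ & $m^-_E(n)$\\
\midrule
true atom $p$ & $k(p)$ & $\infty$\\
false atom $p$ & $\infty$ & $k(p)$\\
negation & $m^-_E(c)$ & $m^+_E(c)$\\
conjunction or box & $A_n(\{m^+_E(c)\}_c)$ & $\min_c A_n(\{m^-_E(c)\})$\\
\bottomrule
\end{tabular}
\end{table}

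\begin{algorithm2e}
$E\leftarrow\emptyset$\;
\While{true}{
  \ForEach{sign $s$ with $m^s_E(r)<\infty$}{
    $T^s\leftarrow$ a cheapest $s$-tree that fits $E$\;
  }
  $T\leftarrow$ the tree $T^s$ with the smallest frontier, $T^+$ in case of
  equality\;
  \If{$F(T)=\emptyset$}{\Return{$T$}\;}
  expand every node of $F(T)$ and add it to $E$\;
}
\caption{Narrow Frontier Search.}
\label{alg:nfs}
\end{algorithm2e}

NFS is given in Alg.~\ref{alg:nfs}. An iteration that expands nodes is a
\emph{round}, and \emph{tie-breaking} refers to the choice of $T^s$ among the
cheapest trees.

The \emph{leftmost rule} takes for $T^s$ the tree $L^s_E$ that fits $E$ and
selects, at each choice node, the first child minimizing $m^-_E$. By
Table~\ref{tab:effort}, the subtree of $L^s_E$ at any of its nodes $n$ costs
$m_E(n)$. In particular $L^\sigma_V$ is a minimal (dis)proof, which we call the
\emph{leftmost} one.

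\section{Properties of NFS}
\label{sec:properties}

Applying Lemma~\ref{lem:truncation} to $T|C$ gives an inequality that we use
throughout. For every $s$-tree $T$ at a node $n$ and every set $C$ of nodes,
\begin{equation}
\label{eq:key}
F(T)\cap C=\emptyset \quad\Longrightarrow\quad m^s_C(n)\le K(T).
\end{equation}
In particular, $m^\sigma_C(r)\le K^*$ for every $C$.

\subsection{Correctness and Minimality}

We first compare the leftmost trees obtained from two sets of nodes.

\begin{lemma}
\label{lem:leftmost}
Suppose that $L^s_C$ is complete and that $m_C(n)\le m_E(n)$ at every node $n$
of $L^s_E$. Then $L^s_E$ is a truncation of $L^s_C$. The second hypothesis holds
whenever $F(L^s_E)\cap C=\emptyset$.
\end{lemma}
\begin{proof}
Descend both trees from the root. At a choice node that is closed in both, let
$L^s_E$ select $c$ and let $L^s_C$ select $c'$. Then
\[
m_C(c)\le m_E(c)\le m_E(c')\le m_C(c')\le m_C(c).
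\]
The first inequality is the hypothesis. The second and fourth follow from the
selection rule. The third is~\eqref{eq:key} for the complete subtree of $L^s_C$
at $c'$. Hence $c$ and $c'$ both minimize $m_E$ and both minimize $m_C$. Each is
a first minimizer, so $c=c'$. The last assertion is~\eqref{eq:key} for the
subtrees of $L^s_E$.\qed
\end{proof}

\begin{theorem}
\label{thm:correct}
For every recursive cost function and every tie-breaking, NFS returns a minimal
(dis)proof. With the leftmost rule it returns the leftmost one, and each
iteration takes a number of steps and aggregator evaluations linear in the size
of the graph generated so far.
\end{theorem}
\begin{proof}
Each round enlarges $E\subseteq V$, so NFS stops. Its output is complete and
thus has sign $\sigma$, and it costs $m^\sigma_E(r)\le K^*$. Under the leftmost
rule, Lemma~\ref{lem:leftmost} with $C=V$ shows that the output is a complete
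truncation of $L^\sigma_V$, hence equal to it. The selection in $L^s_E$ depends
only on the node, so this tree can be stored as a subgraph of the search graph.
One bottom-up pass computes the effort numbers, and one top-down pass per sign
computes the subgraph and its frontier.\qed
\end{proof}

\subsection{Comparison with Exploratory Algorithms}

An algorithm is \emph{correct} if it always returns a minimal (dis)proof. A
zero-error randomized algorithm is a probability distribution over deterministic
correct algorithms. Our upper bounds apply to each of its runs, so we take
competitors to be deterministic.

Reasoning on the formula means using the fact that two occurrences of an atom or
of an agent refer to the same thing, as in $p\wedge\neg p$. In a \emph{loose
input}, each atomic node has its own truth value and each box node its own list
of successors. Equivalently, each occurrence in $\phi$ is given a separate name
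and keeps its cost. An algorithm is \emph{exploratory} if it proceeds by
expansions and is correct on all loose inputs. It may recognize transpositions.
Nothing above relates distinct occurrences, so NFS is exploratory.

\begin{definition}
A \emph{certificate} is a set $C$ of nodes that contains all the nodes of some
minimal (dis)proof and satisfies $m^\sigma_C(r)=K^*$.
\end{definition}

For trees, this is the condition that Prop.~8 of~\cite{Saffidine} derives for
purely exploratory algorithms. We prove it for graphs.

\begin{proposition}
\label{prop:certificate}
The set $C$ of nodes expanded by an exploratory algorithm is a certificate. If
the algorithm always returns the leftmost minimal (dis)proof, then $L^\sigma_C$
is complete.
\end{proposition}
\begin{proof}
Let $T^*$ be the output. A change of the input outside $C$ affects neither the
run nor the output.

The \emph{cone} of a node $n$ consists of $n$ and the nodes reached from it by
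descending from negations and conjunctions only. Every node of the cone other
than $n$ has a single parent, which lies in the cone. So if $n\notin C$, the
cone is disjoint from $C$. For such a node $n=(q,\psi)$ and any sign $s$, we can
\emph{graft} at $n$ a complete $s$-tree of cost $h^s(\psi)$, changing the input
only in the cone and at new states. To do so, follow
Table~\ref{tab:heuristics}. Give an atom the required truth value. Change the
sign at a negation. At a conjunction, treat both children if the sign is $+$,
and a child attaining the minimum otherwise. Give a box no successor if the sign
is $+$, and otherwise a single new successor at which the construction goes on.

If a node of $T^*$ were outside $C$, grafting the opposite sign there would make
the output invalid. So $C$ contains all the nodes of $T^*$.

Let $T=L^\sigma_C$. Each node of $F(T)$ is the root or has a parent in $C$, so
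it does not lie in the cone of another node of $F(T)$. Two cones that meet are
nested, hence the cones of the nodes of $F(T)$ are disjoint. Graft at all these
nodes, each with its sign in $T$. In the new input, $T$ extends to a complete
tree of cost $m^\sigma_C(r)$, and the algorithm still returns $T^*$. Therefore
$K^*\le m^\sigma_C(r)$, and equality holds by~\eqref{eq:key}.

Finally, suppose that the algorithm always returns the leftmost minimal
(dis)proof, and let $V'$ be the set of nodes of the new input. There we have
$T^*=L^\sigma_{V'}$, and the grafts give $m_{V'}(n)\le m_C(n)$ at every node $n$
of $T$. By Lemma~\ref{lem:leftmost}, $T$ is a truncation of $T^*$. Since $T$
fits $C$ and the nodes of $T^*$ are in $C$, the tree $T$ has no open leaf.\qed
\end{proof}

The next lemma shows that a round spent on the wrong sign still makes progress.
This is why NFS can take the narrower frontier without knowing $\sigma$.

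\begin{lemma}
\label{lem:crossing}
If $T$ is an $s$-tree at $n$ and $T^*$ is a complete $(-s)$-tree at $n$, then
$F(T)$ contains a node of $T^*$.
\end{lemma}
\begin{proof}
We use induction on the formula of $n$. If $n$ is open in $T$, we are done.
Otherwise $n$ is closed with both signs, so it is not atomic. At a negation,
both trees continue to the child. At a conjunction or a box, one tree selects a
child and the other contains all children. In each case we obtain a common child
with opposite signs, and the induction hypothesis applies.\qed
\end{proof}

Some convention about ties is unavoidable. Take $\Diamond_a p$ at a state with
many successors, exactly one of which satisfies $p$. The width is $1$ and there
is a certificate of constant size, but no algorithm finds it quickly on all such
instances. Case~(a) below is the convention of~\cite{Saffidine}.

\begin{theorem}
\label{thm:upper}
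Fix a recursive cost function and an instance of width $w$. Let $C$ be the set
of nodes expanded by an exploratory algorithm $A$. NFS makes at most $|C|$
rounds and at most $w|C|$ expansions in each of the following cases.
\begin{enumerate}
\item[(a)] Ties are broken suitably, depending on $C$.
\item[(b)] The instance is tie-free and ties are broken arbitrarily.
\item[(c)] NFS uses the leftmost rule and $A$ always returns the leftmost
  minimal (dis)proof.
\end{enumerate}
More generally, (a) and (b) hold for every certificate $C$, and (c) for every
certificate $C$ such that $L^\sigma_C$ is complete. In all these cases, if $w=1$
then NFS expands only nodes of $C$.
\end{theorem}
\begin{proof}
By Prop.~\ref{prop:certificate}, it suffices to prove the general form. Let
$T^*$ be a minimal (dis)proof with all its nodes in $C$. In every round,
$T^\sigma$ exists and costs at most $K^*$, so the selected tree $T$ satisfies
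$1\le|F(T)|\le|F(T^\sigma)|\le w$. No node is expanded twice. All the claims
therefore follow if $F(T)$ meets $C$ in every round.

If $T$ has sign $-\sigma$, this is Lemma~\ref{lem:crossing}. If $T$ has sign
$\sigma$ and $K(T)<K^*=m^\sigma_C(r)$, it follows from~\eqref{eq:key}. There
remains the case where $T$ has sign $\sigma$ and cost $K^*$.

For (a), choose $T^\sigma=T^*|E$ whenever $m^\sigma_E(r)=K^*$. This is a
cheapest tree by Lemma~\ref{lem:truncation}, and its frontier is contained in
$C$. For (b), $T^*$ is the only minimal (dis)proof and $T$ is one of its
truncations, so again $F(T)\subseteq C$. For (c), suppose that $F(T)$ misses
$C$. By Lemma~\ref{lem:leftmost}, $T$ is a truncation of the complete tree
$L^\sigma_C$, whose nodes are in $C$. Hence $F(T)$ is empty, a
contradiction.\qed
\end{proof}

MPS has no such guarantee, even at width $2$. Recall that it repeatedly descends
from the root to a leaf and expands that leaf. At a conjunction or box $n$, it
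moves to a child $c$ that minimizes $A_n(\{m^-_E(c)\})$. It stops when an effort
number of the root is infinite.

\begin{proposition}
\label{prop:mps}
For the depth cost and the size cost, and for every $\ell\ge2$, there is an
instance of width $2$ whose search graph is a binary tree, on which MPS makes at
least $2^\ell$ expansions under every tie-breaking, while NFS with the leftmost
rule makes at most $8\ell+30$.
\end{proposition}
\begin{proof}
Let $D=2^{\ell+1}$ and $\phi=(\alpha\wedge\beta)\vee\gamma$, where
\[
\alpha=\Diamond_a^{\ell}p,\qquad \beta=\Box_b^{D}p,\qquad
\gamma=\Diamond_e^{\ell+2}p .
\]
Attach to $q_0$ a complete binary tree of $a$-transitions of depth $\ell$, a
$b$-path of length $D$, and an $e$-path of length $\ell+2$. Let $p$ hold only at
the end of the $e$-path. The only proof goes through $\gamma$, and
$K^*=h^+(\gamma)$ is $\ell+2$ for the depth cost and $\ell+3$ for the size cost.
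A $+$-tree branches only at $\alpha\wedge\beta$. The one with open leaves
$\alpha$ and $\beta$ costs less than $K^*$, so $w=2$.

Consider MPS at a time when $\beta$ and $\gamma$ are unexpanded and $\alpha$ is
not yet disproved. All $+$-trees at $\alpha$ cost $h^+(\alpha)$. Hence
$m^+_E(\alpha\wedge\beta)$ is $\ell$ or $\ell+2$ respectively, which is less
than $h^+(\gamma)$, and MPS descends towards $\alpha\wedge\beta$. The disproof
of $\alpha$ costs $\ell$ or $2^{\ell+1}-1$ respectively, so~\eqref{eq:key} gives
$m^-_E(\alpha)<D\le h^-(\beta)$, and MPS descends into $\alpha$. This goes on
until $\alpha$ is disproved, which requires expanding its $2^\ell$ atomic nodes.

Let $C$ consist of the five nodes above $\alpha$, $\beta$ and $\gamma$, the
first $\ell+3$ boxes of $\beta$, and the $3\ell+7$ nodes of $\gamma$. Then
$m^+_C(\alpha\wedge\beta)\ge m^+_C(\beta)=\ell+4>K^*$. So $C$ is a certificate
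of size $4\ell+15$ and $L^+_C$ is complete. Apply
Theorem~\ref{thm:upper}(c).\qed
\end{proof}

On unravelled GAs, NFS with the leftmost rule uses the same information as MPS,
namely the shape of the explored tree and its effort numbers. It is thus purely
exploratory in the sense of~\cite{Saffidine}, and it always finds a minimal
(dis)proof. For large $\ell$, its tree is too small to contain any tree returned
by MPS. This refutes Theorem~3 of~\cite{Saffidine}.

\subsection{Comparison with Arbitrary Algorithms}
\label{sec:all}

We now let the competitor reason on the formula, and we count accesses to the
GA. The \emph{query} $(q,p)$ asks whether $p\in\pi(q)$, and the query $(q,a)$
asks for $\delta(q,a)$. The only restriction on algorithms is that they work
\emph{on the fly}: a queried state must have been \emph{revealed}, which means
that it is $q_0$ or appears in an earlier answer. A \emph{record} is a finite
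set of queries with their answers that can be obtained in this way from some GA.

\begin{definition}
A \emph{proof system} is a collection of (dis)proofs. Each (dis)proof $T$ has a
sign, a cost, and a record $\supp(T)$ called its \emph{support}. It is
\emph{valid} in the GAs that agree with $\supp(T)$, and it is \emph{compatible}
with a record $E$ if $\supp(T)$ and $E$ agree on their common queries. We
require the following.
\begin{enumerate}
\item[(P1)] Every GA has valid (dis)proofs of exactly one sign.
\item[(P2)] Renaming the states other than $q_0$ turns a (dis)proof into one of
  the same sign and cost.
\item[(P3)] Among the (dis)proofs of a given sign compatible with a given
  record, if there are any, one is cheapest.
\end{enumerate}
\end{definition}

We keep the notation $\sigma$ and $K^*$. A correct algorithm asks every query in
the support of its output, since otherwise changing one answer would invalidate
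the output without affecting the run.

For an MMLK formula, the support of a complete tree consists of the queries at
its atomic and box nodes. These must be asked even if only the tree is to be
returned: flipping an atom, emptying the list at a choice node, or adding a
successor at any other box node invalidates the tree. Properties (P1) and (P2)
are clear, and (P3) is proved in Lemma~\ref{lem:detached}.

\begin{example}
\label{ex:shared}
A \emph{shared cost} is an integer cost that is at least the size of the
support. Property (P3) is then automatic. For MMLK, we may count the distinct
nodes of a (dis)proof, or its distinct queries, so that transpositions are not
counted twice. The same two costs apply to a closed formula of the modal
$\mu$-calculus. There, a (dis)proof is a positional winning strategy for one
player in the model checking game, restricted to the positions reachable under
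it. Its support consists of the queries at its literal and modal positions.
Property (P1) holds because exactly one player wins a parity game, and can do so
positionally~\cite{EmersonJutla}.
\end{example}

Let $T$ be compatible with $E$. Its frontier $F_E(T)$ is the set of queries of
$\supp(T)$ that are not in $E$ and whose state is revealed by $E$. If we list
$\supp(T)$ in an order in which it can be asked, its first query outside $E$
belongs to $F_E(T)$. So $F_E(T)$ is empty only if $\supp(T)\subseteq E$.

\NFSs{} is Alg.~\ref{alg:nfs} with the following reading. The set $E$ is the
record obtained so far. For each sign $s$ that has a (dis)proof compatible with
$E$, $T^s$ is a cheapest one. A round asks all the queries in the smaller
frontier. Thus \NFSs{} ranges over the GAs that extend $E$, as in generalized
model checking~\cite{BrunsGodefroid}, where NFS relies on $h^+$ and $h^-$.

\NFSs{} is correct. Each round asks a new query, so it stops. A minimal valid
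(dis)proof is compatible with $E$, so $T^\sigma$ always exists and costs at most
$K^*$. The output has its support in $E$, so it is valid, and hence minimal.

\begin{proposition}
\label{prop:meet}
Let $C$ be the record of a correct algorithm $A$ on $G$, and let $T$ be selected
in a round of \NFSs{} on $G$. Then $F_E(T)$ contains a query of $C$, except
possibly when $T$ has sign $\sigma$ and cost $K^*$. There is no exception if $A$
always returns all the minimal (dis)proofs.
\end{proposition}
\begin{proof}
Suppose that $F_E(T)$ misses $C$. Rename the states of $T$ that $E$ has not
revealed to names that do not occur in $G$. This gives a (dis)proof $T'$ with
the same sign, cost and frontier. A query of $\supp(T')$ is either in $E$, with
its true answer, or in $F_E(T)$, or at a new state. Add the new states to $G$,
impose the answers of $\supp(T')$, and answer the remaining queries at new
states by false or by the empty list. The resulting GA $G'$ agrees with $C$, and
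$T'$ is valid in it.

The run of $A$ is the same on $G'$ as on $G$, so the minimal (dis)proofs of $G'$
have sign $\sigma$ and cost $K^*$. Hence $T$ has sign $\sigma$ by (P1), and it
costs at least $K^*$. Being $T^\sigma$, it costs exactly $K^*$. So $T'$ is
minimal in $G'$. If $A$ returns all the minimal (dis)proofs, it returns $T'$,
and then $\supp(T')\subseteq C$. This is impossible, because $F_E(T')$ is
nonempty and misses $C$.\qed
\end{proof}

For recursive costs, it remains to bound the frontiers by the width. Call a
(dis)proof compatible with $E$ \emph{detached} if those answers of its support
that are not in $E$ mention no state revealed by $E$.

\begin{lemma}
\label{lem:detached}
Consider MMLK with a recursive cost function, and a record $E$ of an instance of
width $w$.
\begin{enumerate}
\item[(i)] For every compatible $T$ there is a detached $\widehat T$ of the same
  sign and cost, such that $F_E(\widehat T)$ consists of queries of $\supp(T)$.
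\item[(ii)] If $T$ is detached, has sign $\sigma$ and costs at most $K^*$, then
  $|F_E(T)|\le w$.
\item[(iii)] Property (P3) holds, and a cheapest compatible (dis)proof of each
  sign, if there is one, is found by a finite search.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a new name $\hat q$ for each state $q$ of $\supp(T)$. Replace $q$ by
$\hat q$ at every position of $T$ that lies strictly below a box whose query is
not in $E$. Queries in $E$ keep their answers. Any other query, at $q$ or at
$\hat q$, gets the answer that $\supp(T)$ gives at $q$, with a hat on every
listed state. These answers are consistent and support the new tree
$\widehat T$, which has the shape and the cost of $T$. Its frontier only
involves states without a hat.

(ii) Below a box whose query is not in $E$, all states of $T$ are unrevealed.
So $F_E(T)$ consists of the first query outside $E$ on each branch that has one.
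Truncate $T$ at the corresponding nodes. The closed nodes of the truncation use
only answers of $E$, so it is a $\sigma$-tree of the actual instance. It costs
at most $K^*$ by Lemma~\ref{lem:truncation}, applied in a GA where $T$ is valid.
Its frontier thus has at most $w$ nodes, and each of them makes one query.

(iii) Let $T$ be compatible with $E$, and take a GA that agrees with $E$ and
$\supp(T)$. Replace $T$ by the leftmost minimal (dis)proof of this GA, in which
the selection depends only on the node. In each list $\delta(q,a)$, at most
$|\phi|$ states are then selected by choice nodes. If $(q,a)$ is not in $E$,
delete the other states from the list, and the corresponding subtrees from $T$.
We obtain a compatible (dis)proof of the same sign whose cost is no larger. Its
depth is at most $|\phi|$, and each list of its support is in $E$ or has length
at most $|\phi|$. There are finitely many such (dis)proofs up to renaming of
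unrevealed states.\qed
\end{proof}

For recursive costs, we accordingly require \NFSs{} to choose each $T^s$ among
the cheapest (dis)proofs that are detached.

\begin{theorem}
\label{thm:all}
Let $C$ be the record of any correct on-the-fly algorithm $A$ on an instance.
Suppose that ties are broken suitably, or that ties are broken arbitrarily and
$A$ always returns all the minimal (dis)proofs. Then \NFSs{} returns a minimal
(dis)proof after at most $|C|$ rounds. It asks at most
\begin{enumerate}
\item[(a)] $w|C|$ queries, for MMLK with any recursive cost function;
\item[(b)] $K^*|C|$ queries, for any proof system with a shared cost.
\end{enumerate}
If the cost is the size of the support, the bound in (b) is at most $|C|^2$.
\end{theorem}
\begin{proof}
If $A$ returns all the minimal (dis)proofs, each round asks a new query of $C$
by Prop.~\ref{prop:meet}. Otherwise let $T^*$ be the output of $A$, so that
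$\supp(T^*)\subseteq C$. Whenever the cheapest compatible (dis)proofs of sign
$\sigma$ cost $K^*$, choose $T^\sigma=\widehat{T^*}$ in case (a) and
$T^\sigma=T^*$ in case (b). Its frontier is contained in $C$, so again each
round asks a new query of $C$.

A round asks at most $|F_E(T^\sigma)|$ queries. In case (a) this is at most $w$
by Lemma~\ref{lem:detached}. In case (b) it is at most
$|\supp(T^\sigma)|\le K^*$. The last claim holds because $C$ contains the
support of a minimal (dis)proof.\qed
\end{proof}

Unlike Theorem~\ref{thm:upper}, this guarantee is unlikely to be attainable in
polynomial time.

\begin{proposition}
\label{prop:hard}
Suppose that a correct deterministic algorithm for the size cost runs in time
polynomial in $|\phi|$ and $|G|$, and never asks more than $w$ times as many
queries as any algorithm that returns all the minimal (dis)proofs. Then
$\mathrm{P}=\mathrm{NP}$.
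\end{proposition}
\begin{proof}
Let $\theta$ be a propositional formula, which we may assume to be false when
all atoms are false. Put $D=|\theta|+1$, $M=|\theta|(D+1)+1$ and
$\phi=\Diamond_a\theta\vee\Diamond_b^Dp$. Attach to $q_0$ a $b$-path of length
$D$ that ends in a state labelled $p$, and $M$ unlabelled $a$-successors. The
width is at most $|\theta|$.

If $\theta$ is unsatisfiable, a competitor can stop after the $D+1$ queries of
the right disjunct, so the algorithm asks fewer than $M$ queries. If $\theta$ is
satisfiable, the algorithm asks a query at each of the $M$ successors. Indeed,
an untouched successor could be relabelled to satisfy $\theta$, which would give
a proof of cost at most $1+|\theta|<D+1$. Counting the queries thus decides
satisfiability.\qed
\end{proof}

\subsection{Optimality of the Factor}

We bound the expected work of deterministic algorithms on a random instance,
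which covers randomized algorithms by averaging~\cite{Yao}. An exploratory
algorithm is a special case of a correct on-the-fly algorithm, with one query
for each expansion of an atomic or box node.

In both constructions, the answers at a small set $C$ of nodes exhibit a proof
and rule out every other proof, even among loose inputs. The \emph{competitor}
for an instance expands $C$ and stops if it sees the expected answers. Otherwise
it expands the whole search graph. It is exploratory and can return all the
minimal (dis)proofs, or the leftmost one. It is therefore allowed in every case
of Theorems~\ref{thm:upper} and~\ref{thm:all}.

We first show that the bounds $K^*|C|$ and $|C|^2$ are tight up to a constant
factor, already for a fixed formula.

\begin{proposition}
\label{prop:quadratic}
Let $\phi=\Diamond_a\Box_ap$, with the size cost or with the size of the support
as cost. For every integer $z\ge4$ and every zero-error randomized on-the-fly
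algorithm, there is an instance with $K^*=z$ on which the algorithm asks at
least $z^2/2$ queries in expectation, and the competitor asks $3z$.
\end{proposition}
\begin{proof}
The GA is a tree in which $q_0$ has $z+1$ successors. One of them has $z-2$
successors, all labelled $p$. This gives the only proof, of cost $z$. Each of
the other $z$ has $z-3$ successors, all labelled $p$ except one, chosen
uniformly and independently. The competitor asks the $z$ queries of the proof,
and two queries for each of these $z$ states.

A correct algorithm must find each unlabelled leaf, since labelling it would
create a proof of cost $z-1$. Fix all the random choices but one. Until it finds
the remaining leaf, a deterministic algorithm tests the $z-3$ candidates in a
fixed order. Counting the query that lists them, it spends $1+(z-2)/2=z/2$
queries on average.\qed
\end{proof}

Here the refutation is found halfway on average. To obtain the exact factor, we
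hide it at an unknown distance along one of $w$ paths. We spread the distance
over many scales, as is usual in the analysis of the cow-path
problem~\cite{KaoReifTate}.

Fix $w,d,M\ge1$, let $D=w(d+1)+3$, and let
\[
\phi=\Diamond_a\Box_a\Diamond_a^{d}\Box_ap\ \vee\ \Diamond_b^{D}p .
\]
The GA is a tree. From $q_0$ starts a $b$-path of length $D$, whose last state
is the only one labelled $p$. The state $q_0$ also has $M$ $a$-successors, each
of which is the root of a \emph{block}. The root of a block has $w$
$a$-successors, each of which starts a \emph{lane}. An intact lane is an
$a$-path $u_1,\dots,u_{d+1}$ whose last state has no successor. A block is
\emph{broken at} $(i,N)$, with $1\le N\le d$, if the state $u_N$ of lane $i$ has
no successor and the other lanes are intact.

The formula $\Box_a\Diamond_a^d\Box_ap$ holds at the root of an intact block and
fails at the root of a broken one. For the depth, atom and size costs
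respectively, a proof of $\phi$ through an intact block costs $d+3$, $0$ and
$w(d+1)+2$. The proof through the $b$-path costs $D$, $1$ and $D+1$, which is
more in each case.

Suppose that all blocks are broken. Then the $b$-path gives the only proof. A
$+$-tree that selects the left disjunct is a truncation of a proof through an
intact block, so it costs less than $K^*$. It has at most $w$ open leaves, and
it has exactly $w$ if it stops at the start of the lanes. Every other $+$-tree
is a truncation of the only proof and has at most one open leaf. The instance is
therefore tie-free and has width $w$.

We break the blocks independently. In each block, $i$ is uniform in
$\{1,\dots,w\}$, and $N\in\{1,\dots,d\}$ is independent of $i$, with
\[
\Pr[N>x]=\frac1{x+1}\qquad(0\le x<d).
\]
Thus $\mathbb{E}[N]=H_d$, the $d$-th harmonic number. The \emph{lane queries} of
a block are the queries $(u_x,a)$ with $1\le x\le d$ in its lanes.

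\begin{lemma}
\label{lem:lanes}
A correct deterministic on-the-fly algorithm asks, in each block, at least
$w(H_d-H_w)$ distinct lane queries in expectation.
\end{lemma}
\begin{proof}
Fix a block and condition on the breaks of the others. Consider the reference
run in which this block is intact. The only minimal proof then goes through it,
so the algorithm asks all its $wd$ lane queries. Those of one lane are asked in
order, because each reveals the next state. For $0\le t<d$, let $x_i(t)$ be the
number of queries in lane $i$ among the first $t$ distinct lane queries of the
block. Then $\sum_i x_i(t)=t$.

If the block is broken at $(i,N)$, the run coincides with the reference run
until the query $(u_N,a)$ of lane $i$ has been asked. So if $N>x_i(t)$, the
algorithm asks more than $t$ lane queries in the block. Let $Z$ be the number it
asks. The inequality between the arithmetic and harmonic means gives
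\[
\Pr[Z>t]\ \ge\ \frac1w\sum_{i=1}^{w}\frac1{x_i(t)+1}\ \ge\ \frac{w}{t+w}.
\]
Hence $\mathbb{E}[Z]\ge\sum_{t=0}^{d-1}w/(t+w)\ge w(H_d-H_w)$.\qed
\end{proof}

\begin{theorem}
\label{thm:lower}
Take the depth, atom or size cost, an integer $w\ge1$, and reals
$\varepsilon>0$ and $B$. For every zero-error randomized on-the-fly algorithm,
there is a tree-shaped tie-free instance of width $w$ on which its expected
number of queries exceeds $(w-\varepsilon)R+B$, where $R$ is the number of
queries of the competitor. The same holds for zero-error randomized exploratory
algorithms when expansions are counted on both sides. The factor $w$ in
Theorems~\ref{thm:upper} and~\ref{thm:all}(a) is therefore optimal.
\end{theorem}
\begin{proof}
We may assume $\varepsilon<1$. Use the random instance above, and let block $j$
be broken at distance $N_j$. The competitor expands the proof of $\phi$ and the
disproof of the left disjunct, which follows the broken lane of each block. This
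takes $\sum_j(N_j+1)+D+2$ queries and, as a diamond consists of three nodes,
$\sum_j(3N_j+1)+3D+7$ expansions. On the other hand, an exploratory algorithm
that asks $x$ lane queries in one lane expands at least $3x-1$ nodes there.

Put $\kappa=1$ when counting queries and $\kappa=3$ when counting expansions,
and let $S$ be the count of the given algorithm. By Lemma~\ref{lem:lanes},
averaging over the instance and the random choices of the algorithm,
\[
\mathbb{E}[S]\ge\kappa Mw\,(H_d-H_w-1),\qquad
\mathbb{E}[R]\le\kappa\bigl(M(H_d+1)+D+3\bigr).
\]
Choose $d$ so large that $w(H_d-H_w-1)\ge(w-\varepsilon)(H_d+1)+1$. Then
\[
\mathbb{E}\bigl[S-(w-\varepsilon)R\bigr]\ge\kappa\bigl(M-w(D+3)\bigr).
\]
Since $D$ does not depend on $M$, this exceeds $B$ for large $M$. Some instance
in the support of the distribution is thus as required.\qed
\end{proof}

\section{Conclusion and discussion}

The search for minimal (dis)proofs in MMLK has no optimal algorithm in the sense
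of A*. For the depth, atom and size costs, the best competitive ratio on
tie-free instances of width $w$ is exactly $w$, with or without zero-error
randomization. NFS achieves the ratio $w$ for every recursive cost function,
with the effort numbers of MPS and in the presence of transpositions. At width
$1$, it has the inclusion property that was stated for MPS. \NFSs{} extends the
comparison, under the tie conventions of Theorem~\ref{thm:all}, to algorithms
that reason on the formula, to shared costs and to the $\mu$-calculus.

These results have limits. The ratio is optimal in the worst case over the
instances of a given width, and MPS may well expand fewer nodes than NFS on a
particular instance. The lower bound is proved for the three cost functions of
Example~\ref{ex:costs} only. Competitors must be correct on all GAs, so domain
knowledge is not covered. The guarantee for \NFSs{} concerns queries and not
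running time. For recursive costs, Prop.~\ref{prop:hard} explains why. For
shared costs, finding a smallest solution of an explicit And/Or graph is already
NP-hard~\cite{Sahni,GaoNP}.

Like MPS, NFS keeps the whole explored graph in memory. It would be interesting
to know how much of the ratio $w$ a depth-first version can retain, and how the
two algorithms compare on actual games.

\end{document}
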